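# Critical autoregressions of infinite order: A rigidity theorem for long memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the real-valued autoregression $X_t=G(X_{t-1},X_{t-2},\ldots)+\varepsilon_t$ in the critical case, where the Lipschitz coefficients of $G$ sum to one. No rate of decay is imposed on these coefficients. The innovations are iid and centered, with finite variance and a density that is bounded away from zero on compact sets. For non-affine $G$, an integrable stationary solution exists if and only if $a\mapsto G(a,a,\ldots)$ crosses the diagonal, and it is then unique and causal. If the innovations have a moment of order greater than four, this solution has summable predictive dependence in the Wasserstein metric. Under the same moment condition, long memory occurs exactly when $G$ is affine with a unit root. Neither the moment exponent four nor the Lipschitz threshold one can be improved. If the innovation density is also smooth, kernel density estimators for non-affine $G$ obey the same central limit theorem and attain the same optimal uniform rate as for independent data.

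*Keywords:* Chains with infinite memory; Long memory; Nonlinear time series; Predictive dependence measure; Coupling; Renewal sequence; Kernel estimation

## 1. Introduction

The fractional models of Granger and Joyeux [11] and Hosking [16] produce long memory by a simple mechanism: they are linear autoregressions of infinite order whose positive coefficients sum to one. Threshold models and their relatives [19] instead let the dynamics depend nonlinearly on the past. A natural way to combine the two features is the recursion
$$X_t=G(X_{t-1},X_{t-2},\ldots)+\varepsilon_t,\tag{1}$$
where the $\varepsilon_t$ are independent and identically distributed (iid) and
$$|G(\mathbf x)-G(\mathbf y)|\le\sum_{j=1}^\infty\omega_j|x_j-y_j|.\tag{2}$$
If $\sum_j\omega_j<1$, the theory of Doukhan and Wintenberger [7] gives a weakly dependent stationary solution. The fractional models lie on the boundary $\sum_j\omega_j=1$, which we call the *critical* case.

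Wu, Huang and Huang [21, Section 4.3] proposed critical chains as nonlinear models that allow stronger dependence. They assumed $1-\sum_j\omega_js^j\sim(1-s)^d$ as $s\uparrow1$, with $0<d<1/2$. Given a stationary solution, they bounded its cumulative predictive dependence by $\Theta_2(n)=O(n^{1+2d})$, the order for the linear fractional model. They also noted that the bandwidth dichotomy and trichotomy of kernel estimators [22] were beyond their method, for lack of an empirical process theory for nonlinear long-memory processes. Two questions therefore arise. When does a critical chain have a stationary solution, and which critical chains actually have long memory?

We answer both questions for centered innovations with finite variance and a density bounded away from zero on compact sets. For non-affine $G$, existence of an integrable solution is decided by the values of $G$ on constant sequences. If the innovations also have a moment of order greater than four, then *no non-affine critical chain has long memory*. This holds for arbitrary weights $\omega_j$, however small the nonlinearity, and without differentiability or monotonicity of $G$.

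Section 2 contains the main results, and Section 3 their consequences for kernel estimators and empirical processes. Section 4 gives examples and shows that the thresholds are sharp. Earlier work is discussed in Section 5. The two main theorems are proved in Section 6.

We write $\|\cdot\|_p$ for the norm of $\mathcal L^p$, $\|\cdot\|=\|\cdot\|_2$, $a\vee b=\max(a,b)$ and $a^+=a\vee0$. For $\mathbf x=(x_1,x_2,\ldots)$ let $|\mathbf x|_\omega=\sum_j\omega_j|x_j|$. Put $\mathbf 1=(1,1,\ldots)$, $\mathbf X_t=(X_t,X_{t-1},\ldots)$ and $G_t=G(\mathbf X_{t-1})$. The letters $c$ and $C$ stand for positive constants that may differ between occurrences.

## 2. Critical chains

**Condition 1.** *The weights satisfy $\omega_j\ge0$ and $\sum_j\omega_j=1$. The real function $G$ is defined on $\{\mathbf x:|\mathbf x|_\omega<\infty\}$ and satisfies* (2).

**Condition 2.** *The $\varepsilon_t$ are iid with mean zero and finite variance. They have a density $f_\varepsilon$ that is bounded away from zero on every compact set.*

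A *stationary solution* is a strictly stationary sequence $(X_t,\varepsilon_t)_{t\in\mathbb Z}$ that satisfies (1), has $\mathbb E|X_0|<\infty$, and has $\varepsilon_t$ independent of $(X_s,\varepsilon_s)_{s<t}$. We call $G$ *affine* if $G(\mathbf x)=G(\mathbf 0)+\sum_j\phi_jx_j$ for some coefficients $\phi_j$.

### 2.1. Existence and uniqueness

**Theorem 1.** *Assume Conditions 1 and 2, and that $G$ is not affine. A stationary solution exists if and only if*
$$G(a\mathbf 1)>a\quad\text{and}\quad G(a'\mathbf 1)<a'\quad\text{for some }a,a'\in\mathbb R.\tag{3}$$
*In that case there is a measurable function $J$ such that every stationary solution satisfies*
$$X_t=J(\ldots,\varepsilon_{t-1},\varepsilon_t)\quad\text{almost surely.}$$
*If moreover $\varepsilon_0\in\mathcal L^p$ with $p\ge2$, then $X_0\in\mathcal L^{p-1}$.*

### 2.2. Dependence measures

Following [20,21], let $\mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$. A star indicates that $\varepsilon_0$ has been replaced by an independent copy $\varepsilon_0'$. Let $\mathcal W$ be the Wasserstein distance of order one between laws on $\mathbb R$, and define
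$$\tau_k=\big\|\mathcal W\big(\mathrm{Law}(G_k\mid\mathcal F_0),\ \mathrm{Law}(G_k^*\mid\mathcal F_0^*)\big)\big\|,\qquad k\ge1.$$
Since $X_k=G_k+\varepsilon_k$, this quantity controls the effect of $\varepsilon_0$ on the $k$-step predictive distribution.

The renewal sequence and the renewal function of the weights are
$$u_0=1,\qquad u_k=\sum_{j=1}^k\omega_ju_{k-j},\qquad U(y)=\sum_{0\le k\le y}u_k.$$
We have $0\le u_k\le1$ and $U(y)\to\infty$. Iterating (2) gives $\tau_k\le u_k\|\varepsilon_0-\varepsilon_0'\|$, which is essentially the estimate used in [21]. This bound is never summable, and it is an equality for the linear fractional model.

### 2.3. Short memory and rigidity

**Theorem 2.** *Assume Conditions 1 and 2 and* (3)*. Suppose that $G$ is not affine and that $\varepsilon_0\in\mathcal L^p$ for some $p>4$. Then $\sum_k\tau_k<\infty$. More precisely,*
$$\sum_{k=1}^\infty U(k)^\beta\tau_k<\infty\qquad\text{for all }0\le\beta<\min(1,\,p/2-2).\tag{4}$$

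In the setting of [21], Karamata's theorem gives $U(k)\asymp k^d$. The linear model then has $\sum_{k\le n}\tau_k\asymp n^d$. In contrast, every chain covered by Theorem 2 with $p\ge6$ has $\sum_{k>n}\tau_k=O(n^{-d'})$ for all $d'<d$.

**Corollary 1.** *Assume the conditions of Theorem 2. Let $g$ be measurable with $g(X_0)\in\mathcal L^2$, and suppose that $\bar g(y)=\mathbb Eg(y+\varepsilon_0)$ is Lipschitz continuous. Then the autocovariances of $g(X_t)$ are absolutely summable. If $\sigma_g^2\ge0$ is their sum over all lags in $\mathbb Z$ and $\mathbb B$ is standard Brownian motion, then*
$$n^{-1/2}\sum_{1\le t\le ns}[g(X_t)-\mathbb Eg(X_0)]\Rightarrow\sigma_g\mathbb B(s)\quad\text{in }D[0,1].$$

**Proof.** Let $\mathcal P_0=\mathbb E(\cdot\mid\mathcal F_0)-\mathbb E(\cdot\mid\mathcal F_{-1})$. For $k\ge1$, Jensen's inequality gives
$$\|\mathcal P_0g(X_k)\|\le\|\mathbb E[\bar g(G_k)\mid\mathcal F_0]-\mathbb E[\bar g(G_k^*)\mid\mathcal F_0^*]\|\le\mathrm{Lip}(\bar g)\,\tau_k.$$
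Hence $\sum_{k\ge0}\|\mathcal P_0g(X_k)\|<\infty$. The square of this sum bounds the sum of the absolute autocovariances. Its finiteness is Hannan's condition, which implies the invariance principle for causal functions of iid variables [14,5]. □

The corollary covers every Lipschitz $g$. It covers indicators of half-lines if $f_\varepsilon$ is bounded, and every bounded measurable $g$ if $f_\varepsilon$ has bounded variation.

**Corollary 2.** *Assume Conditions 1 and 2 and $\varepsilon_0\in\mathcal L^p$ for some $p>4$. Let $(X_t)$ be a stationary solution with finite variance. Then*
$$\sum_k|\mathrm{cov}(X_0,X_k)|=\infty$$
*if and only if $G$ is affine and $\Phi(z)=1-\sum_j\phi_jz^j$ has a zero on the unit circle.*

**Proof.** If $G$ is not affine, apply Theorem 1 and Corollary 1. If $G$ is affine, then $|\phi_j|\le\omega_j$, and the spectral measure $\nu$ of $(X_t)$ satisfies
$$|\Phi(e^{i\lambda})|^2\,\nu(\mathrm d\lambda)=\|\varepsilon_0\|^2\,\mathrm d\lambda/(2\pi).$$
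If $\Phi$ has no zero on the circle, Wiener's lemma shows that $|\Phi|^{-2}$ has absolutely summable Fourier coefficients. If it has a zero, then $\nu$ has no bounded density, so the covariances are not absolutely summable. □

## 3. Kernel estimation

Let $f$ and $F$ be the density and distribution function of $X_0$, and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. Let $K$ be a symmetric Lipschitz kernel with bounded support and integral one, and put
$$\hat f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$
Let $f_k(\cdot\mid\mathcal F_0)$ be the conditional density of $X_k$. The measures $\theta_2(k)$ and $\bar\theta_2(k)$ of [21] are the supremum and the $L^2(\mathrm dx)$ norm of
$$x\mapsto\|f_{k+1}(x\mid\mathcal F_0)-f_{k+1}(x\mid\mathcal F_0^*)\|.$$
The measures $\psi_2(k)$ and $\bar\psi_2(k)$ are defined in the same way from the derivatives in $x$.

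**Theorem 3.** *Assume the conditions of Theorem 2. Suppose that $f_\varepsilon$ is twice continuously differentiable, with $f_\varepsilon,f_\varepsilon',f_\varepsilon''$ bounded and square integrable.*

(i) *The sequences $\theta_2(k)$, $\bar\theta_2(k)$, $\psi_2(k)$ and $\bar\psi_2(k)$ are summable.*

(ii) *If $b_n\to0$ and $nb_n\to\infty$, then for every $x$,*
$$\sqrt{nb_n}\,[\hat f_n(x)-\mathbb E\hat f_n(x)]\Rightarrow N\Big(0,\ f(x)\int K^2\Big).$$

(iii) *If $b_n\asymp(n^{-1}\log n)^{1/5}$, then $\sup_x|\hat f_n(x)-f(x)|=O[(n^{-1}\log n)^{2/5}]$ almost surely.*

(iv) *On each compact interval, $\sqrt n(F_n-F)$ converges weakly to a continuous centered Gaussian process.*

**Proof.** We have $f_k(x\mid\mathcal F_0)=\mathbb E[f_\varepsilon(x-G_k)\mid\mathcal F_0]$. The maps $y\mapsto f_\varepsilon(\cdot-y)$ and $y\mapsto f_\varepsilon'(\cdot-y)$ are Lipschitz in both the supremum norm and the $L^2$ norm. All four measures are therefore $O(\tau_{k+1})$, which proves (i).

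By [21, Lemma 1], the corresponding cumulative quantities $\Theta_2(n)$, $\bar\Theta_2(n)$, $\Psi_2(n)$ and $\bar\Psi_2(n)$ are $O(n)$. The one-step conditional density is bounded. Theorem 3 of [21] then gives (ii), since its requirements $b_n\Theta_2(n)=o(n)$ and $nb_n\to\infty$ hold. Theorem 2 of [21] gives
$$\sup_x|\hat f_n(x)-\mathbb E\hat f_n(x)|=O\big[(\log n)^{1/2}(nb_n)^{-1/2}+n^{-1/2}\ell(n)\big]$$
almost surely, with $\ell$ slowly varying. Since $f''$ is bounded, the bias is $O(b_n^2)$, and (iii) follows.

For (iv), Corollary 1 gives convergence of the finite-dimensional distributions. Write $\sqrt n(F_n-F)=M_n+N_n$, where
$$N_n(x)=n^{-1/2}\sum_{t=1}^n[\mathbb P(X_t\le x\mid\mathcal F_{t-1})-F(x)].$$
By [21, Lemma 3(ii)], $\mathbb E\int(N_n')^2=O[\bar\Theta_2(n)/n]=O(1)$. Thus the Hölder constant of order $1/2$ of $N_n$ is bounded in probability. For the martingale part, Rosenthal's inequality gives $\mathbb E|M_n(x)-M_n(y)|^4\le C|x-y|^2$ when $|x-y|\ge1/n$. The linear interpolation of $M_n$ on $n^{-1}\mathbb Z$ is therefore tight. Since $M_n(x)+C\sqrt n\,x$ is nondecreasing, the interpolation error is at most the largest grid increment plus $O(n^{-1/2})$. □

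## 4. Applications

### 4.1. Nonlinear fractional models

Let $0<d<1$ and define the weights by $1-\sum_j\omega_js^j=(1-s)^d$, so that $\omega_1=d$. With $B$ the backshift operator, consider
$$(1-B)^dX_t=-g(X_{t-1})+\varepsilon_t,$$
where $g$ is nondecreasing, not affine, and Lipschitz with constant at most $2d$. Condition 1 holds, and (3) says that $g$ takes both signs. For $g=\kappa\tanh$ with $0<\kappa\le2d$, the smallest possible Lipschitz weights still sum to one. With normal innovations, the solution has short memory for every such $\kappa$.

The theorems also apply, for arbitrary weights, to
$$G(\mathbf x)=\sum_j\omega_jx_j^+-1,\qquad G(\mathbf x)=\sum_j\omega_j|x_j|-1,\qquad G(\mathbf x)=\sum_j\omega_j\tanh x_j.$$
In the second example, each partial derivative has the largest permitted modulus wherever it exists. In the third, monotonicity gives $\tau_k\ge\omega_k\|\tanh X_0-\tanh X_0^*\|$. Fractional weights have $\sum_kU(k)\omega_k=\infty$, so (4) can fail at $\beta=1$.

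### 4.2. The moment exponent

**Proposition 1.** *Let $G(\mathbf x)=\sum_j\omega_jx_j^+-1$ and assume Conditions 1 and 2. Suppose that $\varepsilon_0\in\mathcal L^3$ or $\sum_ku_k^2<\infty$. Then $X_0\in\mathcal L^2$. If in addition $\mathbb E[(\varepsilon_0^+)^2U(\varepsilon_0^+)^2]=\infty$, then $n^{-1}\mathrm{var}(X_1+\cdots+X_n)\to\infty$.*

**Proof.** Square integrability follows from Theorem 1 in the first case, and from $\|\mathcal P_0X_k\|\le Cu_k$ in the second. Put $g_m(y)=\sum_{0\le k<m}\mathbb E(X_k\mid\varepsilon_0=y)$. Projection on the individual innovations gives
$$\mathrm{var}(X_1+\cdots+X_n)\ge\sum_{m=1}^n\mathrm{var}\,g_m(\varepsilon_0).$$
Each $\mathbb E(X_k\mid\varepsilon_0=y)$ is nondecreasing in $y$, and is at most $\mathbb E|X_0|+\mathbb E|\varepsilon_0|$ for $y\le0$. It is at least $yu_k-U(k)$, because $X_t\ge\sum_{j\le t}\omega_jX_{t-j}-1+\varepsilon_t$ for $t\ge0$. Summing over $k\le y/2$ yields
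$$g_m(y)-g_m(y')\ge cyU(y)$$
for large $y$, all $y'\le0$ and all $m>y$. By Fatou's lemma, $\mathbb E[g_m(\varepsilon_0)-g_m(\varepsilon_0')]^2\to\infty$. □

Take $\omega_1=1$ and Student innovations with four degrees of freedom. Then Theorem 2 and Corollary 2 fail, although all moments of order less than four are finite. This case is the waiting-time chain of a queue, where the role of the fourth moment goes back to Daley [4]. For fractional weights with $d<1/2$, the proposition shows that moments of order less than $2+2d$ do not suffice. We do not settle the endpoint $p=4$, or the best exponent for a given sequence of weights.

### 4.3. The Lipschitz threshold

**Proposition 2.** *Let $0<d<1/2$ and $0<\kappa<1$. There is a non-affine $G$, with Lipschitz weights summing to at most $1+2\kappa$, such that* (1) *with standard normal innovations has a square integrable stationary solution satisfying $\mathrm{var}(X_1+\cdots+X_n)\ge cn^{1+2d}$.*

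**Proof.** Use the fractional weights and let $Y_t=\sum_ku_k\varepsilon_{t-k}$. The contracting recursion $X_t=Y_t+\kappa\tanh X_{t-1}$ has a causal stationary solution. This solution satisfies (1) with
$$G(\mathbf x)=\kappa\tanh x_1+\sum_j\omega_j(x_j-\kappa\tanh x_{j+1}).$$
As $X_{t-1}$ is nondecreasing in each innovation, $\mathrm{cov}(X_t,\varepsilon_{t-k})\ge u_k$. Bessel's inequality gives $\mathrm{var}(\sum_{t=1}^nX_t)\ge\mathrm{var}(\sum_{t=1}^nY_t)\asymp n^{1+2d}$. □

### 4.4. Predictive and physical dependence

Theorem 2 would be false with the physical dependence measure $\|X_k-X_k^*\|$ of [20] in place of $\tau_k$. Consider $X_t=|X_{t-1}|-1+\varepsilon_t$ with normal innovations, and let $\Delta_t=X_t-X_t^*$. Almost surely $\Delta_t\ne0$ for all $t\ge0$. For $t\ge1$, we can have $|\Delta_{t+1}|\ne|\Delta_t|$ only if $|X_t|\le|\Delta_t|$. Given the past of both chains, this event has probability at most $|\Delta_t|$. If $\sum_t|\Delta_t|$ were finite, the conditional Borel–Cantelli lemma would make $|\Delta_t|$ eventually constant and positive, a contradiction. Hence $\sum_t|\Delta_t|=\infty$ almost surely.

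## 5. A comparison with earlier results

Doukhan and Wintenberger [7] treat recursions that need not be additive or scalar, and they require no density. They assume strict contraction. Within the additive scalar model, and under Condition 2, Theorems 1 and 2 extend existence, causality and short memory to the boundary for non-affine $G$. Causality in the given innovations is not automatic: Doukhan and Truquet [6] construct uniformly ergodic autoregressions for which it fails.

The estimate $\Theta_2(n)=O(n^{1+2d})$ of [21] requires only two moments. It yields the kernel central limit theorem when $b_nn^{2d}\to0$, which for the usual bandwidth $b_n\asymp n^{-1/5}$ means $d<1/10$. Theorem 3 needs stronger assumptions on the innovations, but removes this restriction and every assumption on the decay of the weights. Under those assumptions, non-affine critical chains have no bandwidth dichotomy. Long memory is confined to the linear models, for which an empirical process theory was developed in [15,22].

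Critical models with linear conditional means are well studied. Examples are the Hawkes processes of Brémaud and Massoulié [2] and the integrated AR($\infty$) and ARCH($\infty$) processes of Giraitis, Surgailis and Škarnulis [10]. Nonlinear critical models have been analyzed in Markovian situations, including threshold models [3], reflected random walks [18], and Hawkes processes with exponential kernels [24]. The nonlinear long-memory models of [9,12] apply non-summable weights to martingale differences, which is a different mechanism. We know of no earlier result that treats general non-affine $G$ with arbitrary critical weights.

Several ingredients of the proofs have precedents. The combination of a Lyapunov function with local contraction follows the pattern of the weak Harris theorem of Hairer, Mattingly and Scheutzow [13]. That theorem concerns geometric contraction of a Markov chain, and we replace it by a renewal inequality. Our rounding coupling is in the spirit of the couplings of Eberle and Majka [8], which make the distance fluctuate without increasing its mean. Causality is deduced from uniqueness by the argument of Yamada and Watanabe [23].

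## 6. Proofs

The distance between two trajectories is carried forward in time by the weights $\omega_j$, and part of it is lost whenever (2) is strict. Lemma 2 shows that nonlinearity forces a loss when the history is moderate. Lemma 3 gives a drift that controls large histories. Throughout this section Conditions 1 and 2 hold and $G$ is not affine.

If $\{j:\omega_j>0\}$ has greatest common divisor $l>1$, then (1) splits into $l$ interlaced equations driven by independent innovations. Both theorems follow by applying them to these equations. We may thus assume $l=1$, and fix $k_0\ge1$ such that $u_k>0$ for all $k\ge k_0$.

Put $w_n=\sum_{j\ge n}\omega_j$. Consider a renewal process started at zero with increments of law $(\omega_j)$, and let $\omega^{(n)}$ be the law of its first epoch in $[n,\infty)$. Then $\omega^{(0)}$ is the unit mass at zero, $\omega^{(n)}_n=u_n$, and
$$\omega_j^{(n)}=\sum_{k=0}^{n-1}u_k\omega_{j-k},\qquad j\ge n\ge1.$$
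If $y_t=\sum_j\omega_jy_{t-j}+e_t$ for $1\le t\le n$, successive substitution gives
$$y_n=\sum_j\omega^{(n)}_jy_{n-j}+\sum_{i=1}^nu_{n-i}e_i.\tag{5}$$

A *history* is a sequence $(x_s)_{s\le0}$ with $\sum_{s\le0}\omega_{t-s}|x_s|<\infty$ for all $t\ge1$. The past of a stationary solution is almost surely a history. For two trajectories of (1) started from histories and driven by arbitrary inputs, (2) and (5) give
$$|X_n-X_n'|\le\sum_j\omega_j^{(n)}|x_{n-j}-x'_{n-j}|+\sum_{i=1}^n|\varepsilon_i-\varepsilon_i'|.\tag{6}$$
For such a pair we write
$$\Delta_t=X_t-X_t',\qquad\alpha_t=G_t-G_t',\qquad\lambda_t=\sum_j\omega_j|\Delta_{t-j}|-|\alpha_t|\ge0.$$

**Lemma 1.** *For $0\le\beta<1$ and $n\ge1$, we have $\sum_j\omega_j^{(n)}U(j)^\beta\le C_\beta U(n)^\beta$.*

**Proof.** Since $\omega^{(n)}$ is a probability, $\sum_{k<n}u_kw_{n-k}=1$. Hence $w_nU(n)\le2$, and
$$\sum_{i\ge n}\omega_iU(i)^\beta\le2\int_0^{w_n}x^{-\beta}\,\mathrm dx=Cw_n^{1-\beta}.$$
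Renewal functions are subadditive, and so is $U^\beta$. Therefore
$$\sum_j\omega_j^{(n)}U(j)^\beta\le U(n)^\beta+C\sum_{k<n}u_kw_{n-k}^{1-\beta}.$$
By Hölder's inequality, the last sum is at most $U(n)^\beta$. □

Finitely supported sequences are dense for $|\cdot|_\omega$, and $G$ is continuous and not affine. We can therefore fix $m\ge1$, $\eta\in(0,1)$ and sequences $\mathbf y,\mathbf y'$ supported on the first $m$ coordinates such that
$$|G(\mathbf y)+G(\mathbf y')-2G((\mathbf y+\mathbf y')/2)|\ge5\eta.\tag{7}$$

**Lemma 2.** *Let $N\ge m+k_0$, $h>0$ and $B_1<\infty$. There is $c>0$ with the following property. Suppose that two histories satisfy $|x_0-x_0'|\ge h$ and*
$$\sum_{s\le0}\omega_{N-s}|x_s|\le\eta,\qquad\max_{1\le t<N}\sum_{s\le0}\omega_{t-s}|x_s|\le B_1.\tag{8}$$
*If both are continued with the same iid innovations of density $f_\varepsilon$, then $\mathbb E(\lambda_1+\cdots+\lambda_N)\ge c$.*

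**Proof.** Here $\Delta_t=\alpha_t$ and $X_t'=X_t-\alpha_t$ for $t\ge1$. By induction, $\Delta_t$ and $\lambda_t$ for $t\le N$ are Lipschitz functions of $z=(X_1,\ldots,X_{N-1})$, with constants depending only on $N$.

Let $R$ bound the absolute values of the coordinates of $\mathbf y$ and $\mathbf y'$. Let $Q$ be the set of $z$ whose last $m$ coordinates lie in $[-R,R]$ and whose other coordinates vanish. Put
$$\Lambda=\max_Q(\lambda_1+\cdots+\lambda_N),\qquad h_0=\tfrac12h\min_{N-m\le t\le N}u_t>0.$$
We first bound $\Lambda$ from below.

Suppose $\Lambda\le h_0$. By (5), $|\Delta_t|\ge u_th-\Lambda\ge h_0$ on $Q$ for $N-m\le t\le N$. Since $Q$ is connected, each of these $\Delta_t$ has a constant sign $\sigma_t$ on $Q$.

Fix $z\in Q$, $j\le m$ and $0\le s\le h_0$. Obtain $\mathbf p$ from $\mathbf X_{N-1}$ by subtracting $s\sigma_{N-j}$ from its $j$th coordinate. This reduces the distance to $\mathbf X'_{N-1}$ by exactly $\omega_js$. Applying (2) to the pairs $(\mathbf p,\mathbf X'_{N-1})$ and $(\mathbf p,\mathbf X_{N-1})$ gives
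$$\omega_js-\Lambda\le\sigma_N[G(\mathbf X_{N-1})-G(\mathbf p)]\le\omega_js.$$
Consequently the function
$$z\mapsto G(\mathbf X_{N-1})-\sum_{j\le m}\sigma_N\sigma_{N-j}\omega_jX_{N-j}$$
changes by at most $\Lambda$ between two points of $Q$ that differ in only one coordinate, by at most $h_0$. Its oscillation on $Q$ is thus at most $m\lceil2R/h_0\rceil\Lambda$.

On $Q$, the coordinates of $\mathbf X_{N-1}$ beyond the $m$th contribute at most $\eta$ to $|\mathbf X_{N-1}|_\omega$, by (8). By (7), the displayed function has a second difference of modulus at least $\eta$, so its oscillation is at least $\eta/2$. In all cases, therefore,
$$\Lambda\ge\Lambda_0:=\min\{h_0,\ \eta/(2m\lceil2R/h_0\rceil)\}.$$

The total loss is at least $\Lambda_0/2$ on a ball of fixed radius around a maximizer. On this ball the density $\prod_{t<N}f_\varepsilon(z_t-G_t)$ of $z$ is bounded below uniformly, by (8) and Condition 2. □

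The function $a\mapsto a-G(a\mathbf 1)$ is continuous and nondecreasing. Under (3) it has a zero. Translating the process by this zero, we may assume whenever (3) holds that
$$G(\mathbf 0)=0,\qquad G(a_*\mathbf 1)<a_*,\qquad G(-a_*\mathbf 1)>-a_*\quad\text{for some }a_*>0.\tag{9}$$

**Lemma 3.** *Assume* (9)*. There are $L\ge1$ and $c_0>0$ such that, for all sufficiently large $M$, the chain started from any history satisfies*
$$\mathbb E|X_L|\le\sum_j\omega_j^{(L)}(|x_{L-j}|\vee M)-3c_0.$$

**Proof.** Choose $t_0\ge1$ with $2a_*w_{t_0}<\min_\pm|G(\pm a_*\mathbf 1)\mp a_*|$, and put $L=t_0+k_0$. We claim that, for some $M_0,c_0>0$,
$$\mathbb E|X_L|\le M_0-3c_0\quad\text{for every history with values in }\{-M_0,M_0\}.\tag{10}$$
Given this claim, compare a general history with the history of modulus $M_0$ having the same signs. The lemma follows from (6), because $M_0+\big||x|-M_0\big|\le|x|\vee2M_0$.

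Suppose (10) fails. For each integer $n$ there is then a history with values $\pm n$ whose continuation $X^n$ satisfies $\mathbb E|X_L^n|\ge n-1/n$. Use the same innovations for all $n$, and put
$$l_t^n=\mathbb E(|\mathbf X_{t-1}^n|_\omega-|G_t^n|)\ge0,\qquad e_t^n=\mathbb E(|X_t^n|-|X_t^n-\varepsilon_t|).$$
Then $|e_t^n|\le\mathbb E|\varepsilon_0|$, and (5) gives
$$\mathbb E|X_t^n|=n+\sum_{i=1}^tu_{t-i}(e_i^n-l_i^n).\tag{11}$$

Let $T=\{1\le t\le L:u_{L-t}>0\}$, which contains $1,\ldots,t_0$. By (11) at time $L$, $l_t^n$ is bounded in $n$ for $t\in T$. If $t\in T$, $1\le i\le t$ and $u_{t-i}>0$, then $i\in T$, since $u_{L-i}\ge u_{L-t}u_{t-i}$. Thus $\mathbb E|X_t^n|=n+O(1)$ for $t\in T$.

By (6), $X_t^n$ is within $\sum_{i\le L}|\varepsilon_i|$ of the nonrandom trajectory with zero innovations. Along a subsequence there are therefore nonrandom signs $s_t$ such that $s_tX_t^n\to\infty$ almost surely, for all $t\in T$ and all $t\le0$. For $t\in T$, dominated convergence gives $e_t^n\to s_t\mathbb E\varepsilon_t=0$. Using (11) at time $L$ again, we obtain $l_t^n\to0$ for $t\in T$.

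Let $1\le t\le t_0$, $a>0$ and $\mathbf s_{t-1}=(s_{t-1},s_{t-2},\ldots)$. By (2),
$$s_tG(a\mathbf s_{t-1})\ge\big(s_tG_t^n-|\mathbf X^n_{t-1}|_\omega\big)+\big(|\mathbf X^n_{t-1}|_\omega-|\mathbf X^n_{t-1}-a\mathbf s_{t-1}|_\omega\big).$$
The first bracket tends to zero in probability. The second tends to $a$ by dominated convergence. Since $|G(a\mathbf s_{t-1})|\le a$, we conclude that
$$G(a\mathbf s_{t-1})=as_t\qquad(a>0,\ 1\le t\le t_0).\tag{12}$$

If $s_1,\ldots,s_{t_0}$ all equal $s$, then (12) gives $|G(sa_*\mathbf 1)-sa_*|\le2a_*w_{t_0}$, contrary to the choice of $t_0$.

Otherwise there are sign sequences $\boldsymbol\sigma,\boldsymbol\sigma'$ with $G(a\boldsymbol\sigma)=a$ and $G(a\boldsymbol\sigma')=-a$ for all $a>0$. By (2), $\sigma_j'=-\sigma_j$ whenever $\omega_j>0$. Hence, for every $\mathbf x$,
$$a-|\mathbf x-a\boldsymbol\sigma|_\omega\le G(\mathbf x)\le|\mathbf x+a\boldsymbol\sigma|_\omega-a.$$
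Both bounds tend to $\sum_j\omega_j\sigma_jx_j$ as $a\to\infty$. So $G$ is affine, again a contradiction. □

We next turn Lemma 3 into a comparison with a queue. Fix $M\ge L\,\mathbb E|\varepsilon_0|+c_0$ large enough for the lemma, and write $\varpi=\omega^{(L)}$. Let $\xi$ be the product of an independent symmetric sign and $\sum_{i\le L}|\varepsilon_i-\tilde\varepsilon_i|$, where $(\tilde\varepsilon_i)$ is an independent copy of $(\varepsilon_i)$.

Suppose $W$ is a function of $\varepsilon_1,\ldots,\varepsilon_L$ that is 1-Lipschitz in each argument, and let $\tilde W$ be the same function of the copy. For convex $\varphi\ge0$,
$$\mathbb E\varphi(W)\le\mathbb E\varphi(\mathbb EW+W-\tilde W)\le\mathbb E\varphi(\mathbb EW+\xi).\tag{13}$$
The first step is Jensen's inequality. The second uses the symmetry of $W-\tilde W$ and the fact that $\varphi(a+y)+\varphi(a-y)$ is nondecreasing in $y\ge0$. By (6) and Lemma 3, for nondecreasing convex $\varphi\ge0$,
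$$\mathbb E\varphi(|X_L|)\le\mathbb E\varphi\Big(\sum_j\varpi_j(|x_{L-j}|\vee M)-3c_0+\xi\Big).\tag{14}$$

Let $Z=\sup_{k\ge0}\sum_{i=1}^k(\xi_i-c_0)$, where the $\xi_i$ are independent copies of $\xi$. For $\xi$ independent of $Z$, the variable $(Z+\xi-c_0)^+$ has the law of $Z$. By the Kiefer–Wolfowitz theorem ([17]; see also [1, Chapter X]), the supremum of a random walk with negative drift and increments in $\mathcal L^p$, $p\ge2$, belongs to $\mathcal L^{p-1}$. Thus $\varepsilon_0\in\mathcal L^p$ implies $Z\in\mathcal L^{p-1}$.

### 6.1. Proof of Theorem 1

*Necessity.* The function $H(\mathbf x)=\sum_j\omega_jx_j-G(\mathbf x)$ is continuous and nondecreasing for the coordinatewise order. A stationary solution has $\mathbb EH(\mathbf X_0)=0$. If (3) fails, then $H$ is either nonnegative or nonpositive on all constant sequences. The same then holds on bounded sequences, and by continuity everywhere. Therefore $H(\mathbf X_0)=0$ almost surely.

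The law of $\mathbf X_0$ charges every $|\cdot|_\omega$-ball. Indeed, the coordinates beyond the $n$th contribute $w_{n+1}\mathbb E|X_0|\to0$ to the expected norm, and given these coordinates the first $n$ have a positive joint density. It follows that $H\equiv0$, contrary to the assumption that $G$ is not affine.

*Existence.* Assume (9) and start the chain from the zero history. We show by induction on $t$ that
$$\mathbb E\varphi(|X_t|\vee M)\le\mathbb E\varphi(M+Z)\tag{15}$$
for every nondecreasing convex $\varphi\ge0$ of growth $O(x^{p-1})$. This is clear for $t\le0$. For $0<t<L$, it follows from $|X_t|\le\sum_{i\le L}|\varepsilon_i|$, (13) and the choice of $M$.

For $t\ge L$, put $\tilde\varphi(y)=\mathbb E\varphi((y+\xi-c_0)\vee M)$, a function of the same class. By (14), Jensen's inequality and the induction hypothesis,
$$\mathbb E\varphi(|X_t|\vee M)\le\sum_j\varpi_j\mathbb E\tilde\varphi(|X_{t-j}|\vee M)\le\mathbb E\tilde\varphi(M+Z)=\mathbb E\varphi(M+Z).$$
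This proves (15). In particular, $\sup_t\|X_t\|_{p-1}<\infty$.

The Cesàro averages of the shifted laws of $(X_t,\varepsilon_t)_t$ are thus tight in the product topology. Any limit is stationary, has $X_0\in\mathcal L^{p-1}$, and retains the independence of each innovation from the past. It also satisfies, for every $k$,
$$\mathbb E\min\{1,\ |X_0-G(X_{-1},\ldots,X_{-k},0,\ldots)-\varepsilon_0|\}\le Cw_{k+1}.$$
Letting $k\to\infty$ gives (1).

*Uniqueness and causality.* Couple two stationary solutions so that they share their innovations and are conditionally independent given them. This coupling is stationary. Given all the innovations, the conditional law of either solution up to time $t$ depends only on $\mathcal F_t$. Hence the future innovations are independent of the joint past.

Stationarity gives $\mathbb E\lambda_t=\sum_j\omega_j\mathbb E|\Delta_0|-\mathbb E|\Delta_0|=0$. By Lemma 2, the event that $|\Delta_0|\ge h$ and $\mathbf X_0$ satisfies (8) is null. The probability of (8) can be made arbitrarily close to one by choosing first $N$ and then $B_1$ large. Since $h>0$ is arbitrary, $X_0=X_0'$ almost surely.

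Applied to two copies of one solution, this shows that $X_0$ is a function of the innovations. Independence of the future innovations then gives $X_0=\mathbb E(X_0\mid\mathcal F_0)$. Applied to two different solutions, it shows that the function is the same for both. □

### 6.2. Proof of Theorem 2

Assume (9). Fix $\beta$ as in (4), and choose $\gamma\in(0,1)$ such that
$$\gamma(p-2)/2>1+\beta.\tag{16}$$
Put $a_j=\kappa U(j)^\gamma$, where $\kappa>0$ is so small that $\sum_j\varpi_ja_j\le c_0$. This is possible by Lemma 1, which also gives $\sum_j\omega_ja_j<\infty$. The sequence $(a_j)$ is nondecreasing and subadditive, and $a_j\ge\kappa$.

Define $\chi(x)=\mathbb E(x+Z)^+$. This function is nondecreasing and convex, and
$$\chi(x)\ge x^+,\qquad\mathbb E\chi(x+\xi-c_0)\le\chi(x),\qquad\chi(-y)\le Cy^{2-p}\quad(y>0).\tag{17}$$

**Step 1: A rounding coupling.** Let $X$ and $X'$ have histories $\mathbf X_0$ and $\mathbf X_0^*$. Thus $\Delta_t=0$ for $t<0$, and $|\Delta_0|\le\bar\varepsilon:=|\varepsilon_0|+|\varepsilon_0'|$.

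Let $h=c_0/L$ and $\pi=\frac12h\inf_{[0,h]}f_\varepsilon$. For $t\ge1$ take the following variables, independent of each other and of the histories:

- $I_t$ is Bernoulli with mean $\pi$;
- $V_t$ and $V_t^\circ$ are uniform on $[0,h)$;
- $\zeta_t$ has density $(f_\varepsilon-\pi h^{-1}1_{[0,h)})/(1-\pi)$.

Set
$$(\varepsilon_t,\varepsilon_t',\varepsilon_t^\circ)=\begin{cases}(\zeta_t,\zeta_t,\zeta_t),&I_t=0,\\ (V_t,\ (V_t+\alpha_t)\bmod h,\ V_t^\circ),&I_t=1.\end{cases}$$
Continue $X$ with $(\varepsilon_t)$ and $X'$ with $(\varepsilon_t')$. Let $\mathcal G_t$ be generated by $\mathcal F_0$, $\varepsilon_0'$ and these variables up to time $t$. Put $\mathcal H=\sigma(\varepsilon_t^\circ:t\ge1)$ and $\mathbb E_0=\mathbb E(\cdot\mid\mathcal G_0)$.

Given $\mathcal G_{t-1}$, each of the three innovations has density $f_\varepsilon$, and any two of them differ by at most $h$. If $I_t=0$, then $\Delta_t=\alpha_t$. If $I_t=1$, then $\Delta_t=h\lfloor(V_t+\alpha_t)/h\rfloor$. This rounded value has conditional mean $\alpha_t$, and its sign is never opposite to that of $\alpha_t$. Hence
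$$\mathbb E(|\Delta_t|\mid\mathcal G_{t-1}\vee\mathcal H)=|\alpha_t|,\qquad\mathbb P(I_t=1,\ |\Delta_t|\ge h\mid\mathcal G_{t-1})=\pi\min(1,|\alpha_t|/h).\tag{18}$$
Put $\delta_t=\mathbb E_0|\Delta_t|$. For $t\ge1$,
$$\tau_t\le\|\delta_t\|,\qquad\delta_t=\sum_j\omega_j\delta_{t-j}-\mathbb E_0\lambda_t,\qquad\delta_t\le u_t\bar\varepsilon.\tag{19}$$

**Step 2: Loss at moderate histories.** By (17), we can choose $b>0$ such that
$$\sum_{k\ge0}\chi(M-b-\kappa k)\le\eta/24.\tag{20}$$
Let $B_0=1+\sum_j\omega_j(b+a_j)$. Then choose $N\ge m+k_0$ such that
$$\sum_{j\ge N}\omega_j(B_0+h+a_j)\le\eta/2.$$
Define
$$v_j=\frac13\Big(\omega_j+\omega_{j+N}+\frac1N\sum_{i=1}^N\omega_{j+i}\Big),\qquad S_t=\sum_{j\ge1}v_j(|X_{t-j}|-b-a_j)^+,$$
and define $S_t'$ in the same way from $X'$. Note that $\sum_{j\ge1}v_j\le1$. Let
$$E_t=\{S_t+S_t'\le\eta/6\}\in\mathcal G_{t-1}.$$

On $E_t$ we have $|G_t|,|G_t'|\le B_0$. If also $I_t=1$, then $|X_t|\le B_0+h$, and
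$$\sum_{j\ge0}\omega_{N+j}|X_{t-j}|\le\eta,\qquad\max_{1\le i<N}\sum_{j\ge0}\omega_{i+j}|X_{t-j}|\le2B_0+h+N.$$
So $\mathbf X_t$ satisfies (8) with a fixed $B_1$.

On $\{I_{t+1}=\cdots=I_{t+N-1}=0\}$ the two chains share their next $N-1$ innovations. The subprobability density of these innovations is at least $2^{-N}$ times the product density. Lemma 2, (18) and the bound $|\alpha_t|\le2B_0$ on $E_t$ therefore give
$$\sum_{i=1}^N\mathbb E_0\lambda_{t+i}\ge c\,\mathbb E_0(|\alpha_t|1_{E_t})=c\,\mathbb E_0(|\Delta_t|1_{E_t}),\qquad t\ge1.\tag{21}$$

**Step 3: Distance carried by large histories.** We show that there are nonrandom $q_j\ge0$ and random variables $R_t\ge0$ such that
$$\mathbb E_0(|\Delta_t|1_{E_t^c})\le\sum_{j\ge1}q_j\delta_{t-j}+R_t,\qquad t\ge1,\tag{22}$$
where
$$\sum_jq_j\le\tfrac12,\qquad\sum_jq_jU(j)^\beta<\infty,\qquad\sum_tU(t)^\beta\|R_t\|<\infty.\tag{23}$$

Fix $t\ge1$. For $0\le r\le t$ put $D_r=\sum_j\omega_j^{(t-r)}|\Delta_{t-j}|$. Then $D_t=|\Delta_t|$, $D_0=u_t|\Delta_0|$, and
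$$D_r-D_{r-1}=u_{t-r}\Big(|\Delta_r|-\sum_j\omega_j|\Delta_{r-j}|\Big).$$
By (18), $(D_r)$ is a supermartingale for the filtration $(\mathcal G_r\vee\mathcal H)$. For integers $r\le t$ and real $y$, define
$$A(r,y)=\mathbb E_0[D_{r^+}\chi(|X_r|-y)].$$
The supermartingale property and (17) give
$$\mathbb E_0(|\Delta_t|S_t)\le\sum_jv_jA(t-j,\ b+a_j).\tag{24}$$

Suppose $L\le r\le t$. Let $X_r^\circ$ be obtained by continuing $\mathbf X_{r-L}$ for $L$ steps with the innovations $\varepsilon^\circ$. It is $\mathcal G_{r-L}\vee\mathcal H$-measurable, and (6) gives $|X_r|\le|X_r^\circ|+c_0$. Use in turn the supermartingale property, (14) with (17), and Jensen's inequality with $\sum_j\varpi_ja_j\le c_0$. This gives
$$\begin{aligned}\mathbb E[D_r\chi(|X_r|-y)\mid\mathcal G_{r-L}]&\le D_{r-L}\,\mathbb E[\chi(|X_r^\circ|+c_0-y)\mid\mathcal G_{r-L}]\\&\le D_{r-L}\,\chi\Big(\sum_j\varpi_j(|X_{r-j}|\vee M)-c_0-y\Big)\\&\le D_{r-L}\Big[\chi(M-y)+\sum_j\varpi_j\chi(|X_{r-j}|-y-a_j)\Big].\end{aligned}$$
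Since $\varpi$ is supported on $j\ge L$, another use of the supermartingale property yields
$$A(r,y)\le\chi(M-y)\sum_j\omega_j^{(t-r+L)}\delta_{t-j}+\sum_j\varpi_jA(r-j,\ y+a_j).\tag{25}$$

Now suppose $r<L$. Put $Y_r=|X_r|$ for $r<0$, $Y_0=|G_0|$, and
$$Y_r=\sum_j\omega_j^{(r)}Y_{r-j}+\sum_{i=1}^r(|\varepsilon_i^\circ|+h),\qquad0<r<L.$$
These variables are functions of $\mathcal F_{-1}$ and $(\varepsilon_i^\circ)$. By Theorem 1 they are bounded in $\mathcal L^{p-1}$. Comparison with the zero trajectory in (6) gives $|X_r|\vee|X_r'|\le Y_r+\bar\varepsilon$. Hence
$$A(r,y)\le u_t\bar\varepsilon\,\mathbb E_0\chi(Y_r+\bar\varepsilon-y),\qquad r<L.\tag{26}$$

Insert (25) repeatedly into (24), stopping each term when its first argument falls below $L$. This takes finitely many rounds. After jumps $j_0,\ldots,j_k$, the arguments are
$$r=t-j_0-\cdots-j_k,\qquad y=b+a_{j_0}+\cdots+a_{j_k}\ge b+\kappa k.$$
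For a stopped term, subadditivity gives $y\ge y_t:=a_{(t-L)^+}$. The same estimates hold for $X'$. Since $1_{E_t^c}\le6(S_t+S_t')/\eta$, we obtain
$$\mathbb E_0(|\Delta_t|1_{E_t^c})\le\sum_jq_j\delta_{t-j}+u_t\bar\varepsilon\,\Gamma_t,\tag{27}$$
where, with $*$ denoting convolution,
$$q_j=\frac{12}\eta\sum_{k\ge0}\chi(M-b-\kappa k)\sum_n(v*\varpi^{*k})_n\,\omega_j^{(n+L)}$$
and
$$\Gamma_t=\frac{12}\eta\sum_{r<L}\nu_t(r)\,\mathbb E_0\chi(Y_r+\bar\varepsilon-y_t).$$
Here $\nu_t(r)$ is the total weight of the jump sequences stopped at $r$. These weights are nonrandom and sum to at most one. The left side of (27) is also at most $u_t\bar\varepsilon$, so (22) holds with
$$R_t=u_t\bar\varepsilon\min(1,\Gamma_t).$$

It remains to verify (23). Its first assertion follows from (20). By Lemma 1 and the subadditivity of $U^\beta$,
$$\sum_n(v*\varpi^{*k})_n\sum_j\omega_j^{(n+L)}U(j)^\beta\le C(k+1).$$
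Thus (17) gives $\sum_jq_jU(j)^\beta\le C\sum_k(k+1)^{3-p}<\infty$.

On $\{\bar\varepsilon\le y_t/2\}$, we may bound $\Gamma_t$ by replacing $\bar\varepsilon-y_t$ with $-y_t/2$. The resulting variable is $\mathcal F_{-1}$-measurable, hence independent of $\bar\varepsilon$. Its mean is $O(y_t^{2-p})$, because $Y_r+Z$ is bounded in $\mathcal L^{p-1}$. Since $\min(1,x)^2\le x$ for $x\ge0$,
$$\|R_t\|^2\le u_t^2\big[\mathbb E(\bar\varepsilon^21_{\{\bar\varepsilon>y_t/2\}})+Cy_t^{2-p}\big]\le Cu_t^2y_t^{2-p}.$$
As $y_t\ge cU(t)^\gamma$, we get $\|R_t\|\le Cu_tU(t)^{-\gamma(p-2)/2}$. For every $s>1$,
$$\sum_{t\ge1}u_tU(t)^{-s}\le\int_1^\infty x^{-s}\,\mathrm dx<\infty.$$
The last assertion of (23) now follows from (16).

**Step 4: A subcritical renewal inequality.** Let $n=N+k_0$, so that $u_{n-i}>0$ for $0\le i\le N$. By (5), (19) and (21), there is $c_1\in(0,u_n]$ such that
$$\delta_{t+n}\le\sum_j\omega_j^{(n)}\delta_{t+n-j}-c_1\mathbb E_0(|\Delta_t|1_{E_t}),\qquad t\ge1.$$
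By (22), the last expectation is at least $\delta_t-\sum_jq_j\delta_{t-j}-R_t$. Define $\rho_n=u_n-c_1$, and $\rho_j=\omega_j^{(n)}+c_1q_{j-n}$ for $j>n$. Then
$$\rho_j\ge0,\qquad\sum_j\rho_j\le1-c_1/2,\qquad\sum_j\rho_jU(j)^\beta<\infty.$$
Taking norms, we arrive at
$$\|\delta_{t+n}\|\le\sum_{j\ge n}\rho_j\|\delta_{t+n-j}\|+\|R_t\|,\qquad t\ge1.\tag{28}$$

Each $\|\delta_t\|$ is finite by (19). Summing (28) up to a finite horizon and absorbing the convolution term gives
$$\frac{c_1}2\sum_{t\ge0}\|\delta_t\|\le\sum_{t=0}^n\|\delta_t\|+\sum_{t\ge1}\|R_t\|<\infty.$$
Finally, multiply (28) by $U(t+n)^\beta$ and sum in the same way. By subadditivity,
$$\frac{c_1}2\sum_{t\ge0}U(t)^\beta\|\delta_t\|\le C+\Big(\sum_j\rho_jU(j)^\beta\Big)\sum_{t\ge0}\|\delta_t\|+C\sum_{t\ge1}U(t)^\beta\|R_t\|<\infty.$$
Since $\tau_t\le\|\delta_t\|$, this proves (4). □
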